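\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Self-Scheduling of QSR-Dissipative Controllers with Integral Action:\\ An Exact Condition for Strict Incremental Dissipativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a smooth family of linear subcontrollers with integral action is the family of linearizations of one strictly incrementally QSR-dissipative controller. The supply rate has $Q\preceq0$ and $[Q\;\,S]$ of full row rank. The subcontrollers are stable apart from their integrators, and they are indexed by the steady-state controller output, which ranges over a compact convex set. Dissipativity of each subcontroller is not enough. A necessary and sufficient condition is that the integral gain be constant and that a differential linear matrix inequality be feasible at every frequency with a uniform margin. Necessity covers smooth nonlinear controllers of every finite order, with arbitrary storage functions, and sufficiency is constructive. For passivity and one integrator, the condition is a Nevanlinna--Pick condition for the Green's function of the operating interval. In that case a single Pick matrix decides whether a finite table of proportional-integral controllers can be scheduled. If the nonstrict passivity condition fails, then every realization has two distinct periodic steady states in feedback with some periodic output strictly passive plant.
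\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{ain} scheduling builds a controller for a nonlinear plant from linear subcontrollers designed at different operating points~\cite{RughShamma}. Dissipativity offers a way to do this safely. Damaren~\cite{Damaren} showed that passivity survives scheduling if the input and output of each subcontroller are multiplied by the same signal. Moalemi and Forbes replaced the signals by matrices~\cite{MF1} and then treated quadratic supply rate (QSR) dissipativity with $Q\preceq0$~\cite{MF2}. These results do not restrict how much the subcontrollers may differ within a dissipativity class.

The scheduling matrices in~\cite{MF2} are prescribed functions of time. When the operating point is set by an unknown load, the controller must instead infer it from its own signals. Such a controller is called \emph{self-scheduled}. The dissipation inequality about the origin still holds, but two other properties may be lost. First, the linearizations of the controller may differ from the subcontrollers. Lawrence and Rugh~\cite{LawrenceRugh} and Kaminer et al.~\cite{Kaminer} showed how to remove these hidden coupling terms. Second, the controller is now nonlinear, and dissipativity about the origin no longer controls the difference between two trajectories. Fromion and Scorletti~\cite{FromionScorletti} therefore identified an \emph{incremental} property as the proper objective of gain scheduling. Sufficient conditions for incremental synthesis are given in~\cite{Koelewijn,Wang}. This paper asks which families of subcontrollers admit a controller that has both properties.

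The question is studied for controllers with integral action. In steady state their input is zero, so the operating point is known only through the integrator. The manipulator of~\cite{MF2} suggests this setting. Viewed from joint rate to torque, its proportional term is an integrator, and its subcontrollers are indexed by the configuration that this integrator records. The closest known result is negative: an integrator followed by a static monotone nonlinearity is incrementally passive only if the nonlinearity is affine~\cite{Sepulchre,Camlibel}; see also~\cite{Kulkarni}. This suggests that nothing can be scheduled on an integrator, whereas~\cite{Damaren,MF1,MF2} suggest that any passive family can. The truth lies between the two. Under the assumptions of Section~\ref{sec:family}, the contributions are the following.
\begin{enumerate}
\item A necessary and sufficient condition for a family with any number of integrators to have a strictly incrementally QSR-dissipative realization, together with a construction of one (Theorem~\ref{thm:main}). The key component is a quadratic correction of the integrator, which no linearization detects.
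\item For one integrator, an equivalent condition without unknowns: at each frequency, the family must be dissipative as a multiplier on a Sobolev space of the operating interval (Theorem~\ref{thm:one}). For passivity this is a Pick condition. For a finite table of proportional-integral (PI) controllers it reduces to one matrix (Theorem~\ref{thm:table}).
\item Two consequences. Nothing can be scheduled if the integrator is exact or the operating range is the whole space (Corollary~\ref{cor:rigid}). For passivity, failure of the nonstrict condition produces multiple periodic steady states with some periodic passive plant (Corollary~\ref{cor:loop}).
\end{enumerate}
The proofs rely on differential storage functions~\cite{Forni,Verhoek}, the Kalman--Yakubovich--Popov (KYP) lemma, Jacobi's theory of quadratic functionals, and Pick interpolation on Sobolev spaces, which is due to Agler~\cite{Agler} and Quiggin~\cite{Quiggin}.

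Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:arch} describes the families and the architecture. The theorems are proved in Section~\ref{sec:main}. Special cases are discussed in Section~\ref{sec:disc}, examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:close} concludes. The cited results used in the proofs are stated in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
The Euclidean norm is $|\cdot|$, the conjugate transpose is $X^*$, and $\He X=(X+X^*)/2$. A right inverse of $X$ is $X^\dagger$. Smooth means $C^\infty$, and a function is smooth on a compact set if it is smooth on a neighborhood of that set. The derivative with respect to $\rho\in\R^p$ in the direction $\theta$ is $\partial_\theta$. For a tuple of matrices $Z=(Z_1,\dots,Z_p)$, write $Z_\theta=\sum_l\theta_lZ_l$. The difference between two trajectories is written $\Delta u=u-\tilde u$.

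\subsection{Definitions}
Given real matrices $Q=Q^\T$, $S$, and $R=R^\T$, the supply rate is
\[
w(u,y)=y^*Qy+2\re(y^*Su)+u^*Ru,\qquad u\in\C^{n_u},\ y\in\C^{n_y}.
\]
\emph{Passivity} is the case $Q=R=0$, $S=\frac12I$. A \emph{controller} is a system
\[
\dot x=f(x,u),\qquad y=h(x,u),
\]
where $f$ and $h$ are smooth on $\mathcal X\times\R^{n_u}$ and $\mathcal X$ is an open subset of some Euclidean space. For every piecewise continuous input, solutions must remain in $\mathcal X$ for all $t\ge0$.

\begin{definition}[Incremental Dissipativity]
A controller has \emph{margin} $\delta\in\R$ if there is a function $V:\mathcal X^2\to[0,\infty)$ with $V(x,x)=0$ such that any two trajectories satisfy
\begin{equation}\label{eq:inc}
V(x(T),\tilde x(T))-V(x(0),\tilde x(0))\le\int_0^T\big(w(\Delta u,\Delta y)-\delta|\Delta u|^2\big)\,dt,\qquad\forall T\ge0 .
\end{equation}
It is \emph{incrementally dissipative} if it has margin $0$, and \emph{strictly} so if it has a positive margin.
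\end{definition}

\section{Self-Scheduling Architecture}\label{sec:arch}
\subsection{Subcontroller Families}\label{sec:family}
The operating range $\Theta\subset\R^p$ is compact and convex, with nonempty interior. At the operating point $\rho\in\Theta$, the controller has input $0$ and output $E\rho$, where $E\in\R^{n_y\times p}$ and $E^\T E=I$. It is assumed throughout that
\[
Q\preceq0,\qquad [Q\;\,S]\text{ has full row rank},\qquad QE=0 .
\]
Then $\Gamma=2E^\T S$ has rank $p$, and
\begin{equation}\label{eq:shift}
w(u,y+E\xi)=w(u,y)+\re(\xi^*\Gamma u).
\end{equation}
The subcontrollers are
\begin{equation}\label{eq:family}
G_\rho(s)=\frac1sEK(\rho)\Gamma+H_\rho(s),\qquad\rho\in\Theta .
\end{equation}
Here $K(\rho)=K(\rho)^\T\succ0$ is smooth, and $H_\rho$ has a real state-space realization that is smooth in $\rho$ and has a Hurwitz state matrix.

The condition $QE=0$ and the form of the residue are forced by linear theory. If $E\Gamma_1/s+H(s)$ is dissipative and $\Gamma_1$ has rank $p$, then letting $s\to0$ in the right half-plane gives $QE=0$ and $\Gamma^\T\Gamma_1=\Gamma_1^\T\Gamma\succeq0$. Hence $\Gamma_1=K\Gamma$ with $K\succ0$. The stable part may be any smooth matrix-scheduled bank $\sum_i\Phi_{y,i}(\rho)H_i(s)\Phi_{u,i}(\rho)$ of the kind used in~\cite{MF2}.

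\begin{definition}[Realization]
A controller \emph{realizes} the family~\eqref{eq:family} if there is a smooth map $\bar x:\Theta\to\mathcal X$ such that, for every $\rho\in\Theta$,
\begin{itemize}
\item $f(\bar x(\rho),0)=0$ and $h(\bar x(\rho),0)=E\rho$, and
\item the linearization at $(\bar x(\rho),0)$ is stabilizable and detectable and has transfer matrix $G_\rho$.
\end{itemize}
\end{definition}

\subsection{Compatibility of the Subcontrollers}
Let $Z(\rho)$ be a smooth $p$-tuple of Hermitian $n_u\times n_u$ matrices. For $\rho\in\Theta$, a unit vector $\theta\in\R^p$, and a frequency $\omega$, define the Hermitian form
\begin{equation}\label{eq:Lambda}
\Lambda(a,b)=a^*(\partial_\theta Z_\theta)a+2\re(b^*Z_\theta a)+w\big(b,(\partial_\theta H)a+Hb\big),\qquad H=H_\rho(j\omega).
\end{equation}

\begin{definition}[Compatible Family]
The family~\eqref{eq:family} is \emph{$\delta$-compatible} if $K$ is constant on $\Theta$ and, for each $\omega>0$, there is a $Z$ such that $\Lambda(a,b)\ge\delta|b|^2$ for all $\rho\in\Theta$, all unit $\theta$, and all $a,b\in\C^{n_u}$.
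\end{definition}

For each $\omega$, this is a linear matrix inequality in $Z$ and its first derivatives. No regularity in $\omega$ is required. Setting $a=0$ gives the usual frequency-domain condition on each subcontroller. The remaining terms couple neighboring operating points.

\subsection{Controller Construction}
Suppose that $K$ is constant. Let $Y_1(\rho,s),\dots,Y_p(\rho,s)$ be stable $n_u\times n_u$ filters, to be chosen later. Realize $H_\rho$ and the $Y_l$ jointly, with input $v$, state $x$, and smooth matrices $A(\rho)$ and $B(\rho)$, where $A(\rho)$ is Hurwitz on a compact neighborhood $\Theta_+$ of $\Theta$. Put $\zeta=(x,v)$. Write the output of $H_\rho$ as $F(\rho)\zeta$. Write the inner product of $v$ with the output of $Y_l$ as $\zeta^\T M_l(\rho)\zeta$, with $M_l$ symmetric. Then
\begin{equation}\label{eq:Psi}
F\Psi=H,\qquad\Psi^*M_l\Psi=\He Y_l,\qquad\text{where }\Psi=\begin{bmatrix}(j\omega I-A)^{-1}B\\I\end{bmatrix}.
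\end{equation}
Fix a smooth convex $\psi:\R^p\to[0,\infty)$ that vanishes near $\Theta$, has $\{\psi\le1\}$ in the interior of $\Theta_+$, and satisfies $|\nabla\psi|\to\infty$ at infinity. A large multiple of the mollified squared distance to a small convex neighborhood of $\Theta$ will do. The \emph{core} of the controller has state $(x,\rho)$, input $v$, and output $z$:
\begin{equation}\label{eq:core}
\begin{aligned}
\dot x&=A(\rho)x+B(\rho)v,\\
\dot\rho&=K\Big(\Gamma v-\big[\zeta^\T M_l(\rho)\zeta\big]_{l=1}^p-\eps\nabla\psi(\rho)\Big),\\
z&=E\rho+F(\rho)\zeta .
\end{aligned}
\end{equation}
The last two terms of $\dot\rho$ do not affect the linearization at $\zeta=0$, $\rho\in\Theta$. That linearization is stabilizable and detectable, and its transfer matrix is $G_\rho$. A static limiter, constructed in Lemma~\ref{lem:limiter}, connects the core to the external signals $u$ and $y$.

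\section{Main Contribution}\label{sec:main}
Two cases are considered.
\begin{itemize}
\item Case 1: The number of integrators $p$ is arbitrary.
\item Case 2: There is one integrator. The unknown $Z$ can then be eliminated.
\end{itemize}

\subsection{Case 1: Any Number of Integrators}
The first two lemmas give necessity. They compare small oscillations about \emph{different} operating points. The mean input has second order in the amplitude, but the supply rate multiplies it by the distance between the operating points. It therefore contributes as much as the oscillation does.

\begin{lemma}\label{lem:two}
Let a controller realize~\eqref{eq:family}, and let $\omega>0$. There is a smooth Hermitian tuple $Z$ on $\Theta$ with the following property. For $\rho,\sigma\in\Theta$, $a,b\in\C^{n_u}$, and small $\alpha>0$, the controller has two $2\pi/\omega$-periodic trajectories for which the mean of $w(\Delta u,\Delta y)-\delta|\Delta u|^2$ is $\frac12\alpha^2J+O(\alpha^3)$, where
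\begin{equation}\label{eq:J}
J=a^*Z_{\rho-\sigma}(\rho)a-b^*Z_{\rho-\sigma}(\sigma)b+w\big(a-b,\,G_\rho(j\omega)a-G_\sigma(j\omega)b\big)-\delta|a-b|^2 .
\end{equation}
In particular, $J\ge0$ if the controller has margin $\delta$.
\end{lemma}
\begin{proof}
Given $(\rho,a)$, seek a $2\pi/\omega$-periodic $C^1$ function $x$ and a vector $e\in\R^p$ such that
\begin{equation}\label{eq:periodic}
\dot x=f(x,u),\qquad u=\Gamma^\dagger e+\re(a\exp(j\omega t)),\qquad\operatorname{mean}\,E^\T h(x,u)=\rho .
\end{equation}
For $a=0$, a solution is $x=\bar x(\rho)$, $e=0$. Let $(A_c,B_c,C_c,D_c)$ be the linearization there. It is stabilizable and detectable, and the residue of $G_\rho$ has rank $p$. Hence $\det(sI-A_c)$ is $s^p$ times a Hurwitz polynomial. It follows that
\[
\det\begin{bmatrix}sI-A_c&-B_c\Gamma^\dagger\\E^\T C_c&E^\T D_c\Gamma^\dagger\end{bmatrix}
=\det(sI-A_c)\det\Big(\frac{K(\rho)}s+E^\T H_\rho(s)\Gamma^\dagger\Big)
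\]
is nonzero at $s=0$. The derivative of~\eqref{eq:periodic} with respect to $(x,e)$ is thus injective on the zeroth Fourier mode. It is injective on the other modes because $A_c$ has no nonzero imaginary eigenvalue. It is also a compact perturbation of the isomorphism $(x,e)\mapsto(\dot x+x,e)$, so it is invertible.

The implicit function theorem gives a locally unique solution, smooth in $(\rho,a)$, for $\rho\in\Theta$ and small $a$. Its output is
\[
y=E\rho+\re\big(G_\rho(j\omega)a\exp(j\omega t)\big)+O(|a|^2).
\]
By time invariance and uniqueness, $e$ is unchanged when $a$ is multiplied by a complex number of modulus one. The linear part of $e$ therefore vanishes, and its quadratic part is Hermitian:
\begin{equation}\label{eq:bias}
e_l=\tfrac12a^*Z_l(\rho)a+O(|a|^3).
\end{equation}
Take the trajectories for $(\rho,\alpha a)$ and $(\sigma,\alpha b)$. By~\eqref{eq:shift},
\[
w(\Delta u,\Delta y)=(\rho-\sigma)^\T\Gamma\Delta u+w\big(\Delta u,\Delta y-E(\rho-\sigma)\big).
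\]
The first term has mean $(\rho-\sigma)^\T\Delta e$. Both arguments of the second term are sinusoids up to $O(\alpha^2)$. Averaging gives~\eqref{eq:J}. Finally, the left side of~\eqref{eq:inc} vanishes over one period, so a margin $\delta$ implies $J\ge0$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\rho(t)=\rho^\circ+t\theta$, $t_-\le t\le t_+$, be a segment in $\Theta$, and write $G(t)=G_{\rho(t)}(j\omega)$. Each of the following statements, taken for all $\omega>0$, implies the next.
\begin{enumerate}
\item There is a $Z$ for which~\eqref{eq:J} is always nonnegative.
\item For every grid $t_-=t_0<\dots<t_{N+1}=t_+$ and all vectors $a_i$ with $a_0=a_{N+1}=0$,
\begin{equation}\label{eq:grid}
\sum_{i=0}^N\frac{w\big(a_{i+1}-a_i,\,G(t_{i+1})a_{i+1}-G(t_i)a_i\big)-\delta|a_{i+1}-a_i|^2}{t_{i+1}-t_i}\ge0 .
\end{equation}
\item For every smooth $a:[t_-,t_+]\to\C^{n_u}$ that vanishes at both ends,
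\begin{equation}\label{eq:sob}
\int w\big(a',(Ga)'\big)\,dt\ge\delta\int|a'|^2dt .
\end{equation}
\item $K$ is constant on the segment.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply~\eqref{eq:J} to consecutive grid points and divide by $t_{i+1}-t_i$. The terms in $Z$ become consecutive differences of $a_i^*Z_\theta(\rho(t_i))a_i$, and these sum to zero. This gives~\eqref{eq:grid}. Taking $a_i=a(t_i)$ and refining the grid gives~\eqref{eq:sob}.

Now let $c\in\R^p$, let $\varphi$ be real and vanish at the ends, and put $a=\Gamma^\dagger c\,\varphi(t)\exp(\pm jt)$. By~\eqref{eq:shift},
\[
w\big(a',(Ga)'\big)=w\big(a',(Ha)'\big)\mp\omega^{-1}(c^\T Kc)'\varphi^2 .
\]
The first term is bounded as $\omega\to0$. Hence~\eqref{eq:sob} forces $\int(c^\T Kc)'\varphi^2dt=0$ for all $c$ and $\varphi$, so $K'=0$.
\end{proof}

The next three lemmas construct the filters, the storage function, and the limiter.

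\begin{lemma}\label{lem:filters}
Let the family be $\delta$-compatible with $\delta>0$. There are $\eta>0$, a compact neighborhood $\Theta_+$ of $\Theta$, and stable real-rational filters $Y_l(\rho,s)$, smooth in $\rho$, such that $Z_l=\He Y_l(\rho,j\omega)$ satisfies
\begin{equation}\label{eq:strict}
\Lambda(a,b)\ge\eta(|a|^2+|b|^2),\qquad\rho\in\Theta_+,\ |\theta|=1,\ \omega\in\R\cup\{\infty\}.
\end{equation}
\end{lemma}
\begin{proof}
Adding $\kappa\rho_lI$ to each $Z_l$ adds $\kappa|a|^2+2\kappa(\theta^\T\rho)\re(b^*a)$ to $\Lambda$. For small $\kappa>0$, this gives $\Lambda\ge4\eta(|a|^2+|b|^2)$ on $\Theta$, where $\eta>0$ does not depend on $\omega>0$. Negative frequencies follow by conjugation.

For fixed $Z$, the frequency enters~\eqref{eq:Lambda} only through the last term. That term is uniformly continuous on the product of $\Theta$ and the circle $\R\cup\{\infty\}$. Every point of the circle, including $0$ and $\infty$, therefore has a neighborhood on which a single tuple gives the constant $3\eta$. Since $\Lambda$ is affine in $Z$, a partition of unity produces a finite sum $Z(\rho,\omega)=\sum_i\beta_i(\omega)Z^{(i)}(\rho)$ with the same constant.

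Approximate the $\beta_i$ uniformly by real-valued trigonometric polynomials in $(1-j\omega)/(1+j\omega)$, retaining the constant $2\eta$. Then average $Z(\rho,\omega)$ with $\overline{Z(\rho,-\omega)}$, which satisfies the same inequality. Each $Z_l$ is now a Hermitian trigonometric polynomial with real coefficients $Z_{l,m}(\rho)$. It equals $\He Y_l$ for
\[
Y_l=Z_{l,0}+2\sum_{m\ge1}Z_{l,m}\Big(\frac{1-s}{1+s}\Big)^m .
\]
By continuity, \eqref{eq:strict} holds on a neighborhood of $\Theta$.
\end{proof}

Denote the variations of $x,v,\zeta,z$ along a trajectory of the core by $\hat x,\hat v,\hat\zeta,\hat z$, and the variation of $\rho$ by $\xi$. Let $\Pi=I-EE^\T$.

\begin{lemma}\label{lem:core}
Suppose that~\eqref{eq:strict} holds. There are $\eps,r,\gamma>0$ and a bounded connected open set $\mathcal X\supset\{0\}\times\Theta$ with the following properties whenever $|v|<r$. The set $\mathcal X$ is forward invariant for~\eqref{eq:core}. On $\mathcal X$ there is a $C^1$ function $W(x,\rho,\hat x,\xi)\ge0$, vanishing when $(\hat x,\xi)=0$, such that
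\begin{equation}\label{eq:diff}
\dot W\le w(\hat v,\hat z)-\gamma|\Pi\hat z|^2 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: The variational supply.} For $\zeta_i=(x_i,v_i)$, define
\[
q_{\rho,\theta}(\zeta_1,\zeta_2)=\zeta_1^\T(\partial_\theta M_\theta)\zeta_1+2\zeta_1^\T M_\theta\zeta_2+w\big(v_2,(\partial_\theta F)\zeta_1+F\zeta_2\big).
\]
Write $\xi=|\xi|\theta$ and $q=q_{\rho,\theta}(|\xi|\zeta,\hat\zeta)$. Apply~\eqref{eq:shift} to $\hat z=E\xi+(\partial_\xi F)\zeta+F\hat\zeta$, and eliminate $\Gamma\hat v$ using the variation of the second equation in~\eqref{eq:core}. Since $\psi$ is convex,
\begin{equation}\label{eq:balance}
w(\hat v,\hat z)=\xi^\T K^{-1}\dot\xi+q+\eps\,\xi^\T\nabla^2\psi\,\xi\ \ge\ \frac d{dt}\Big(\tfrac12\xi^\T K^{-1}\xi\Big)+q .
\end{equation}

\emph{Step 2: Frozen storage.} For fixed $(\rho,\theta)$, consider the stable linear system
\begin{equation}\label{eq:frozen}
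\dot x_1=Ax_1+Bv_1,\qquad\dot x_2=Ax_2+Bv_2+(\partial_\theta A)x_1+(\partial_\theta B)v_1 .
\end{equation}
Its response to the input phasors $(a,b)$ is $\zeta_1=\Psi a$, $\zeta_2=(\partial_\theta\Psi)a+\Psi b$. By~\eqref{eq:Psi}, the Hermitian extension of $q_{\rho,\theta}$ takes the value $\Lambda(a,b)$ on this response. Lemma~\ref{lem:kyp} then gives a symmetric $P$ such that, with $X=(x_1,x_2)$ and $\dot X$ given by~\eqref{eq:frozen},
\begin{equation}\label{eq:kyp}
2X^\T P\dot X\le q_{\rho,\theta}(\zeta_1,\zeta_2)-\eta(|\zeta_1|^2+|\zeta_2|^2).
\end{equation}
The inequality is affine in $P$, and $(\rho,\theta)$ ranges over a compact set. After decreasing $\eta$, a partition of unity therefore makes $P(\rho,\theta)$ smooth, with $\eta$ uniform.

Setting $\zeta_1=0$ and $v_2=0$, and using $Q\preceq0$, gives $P_{22}A+A^\T P_{22}\preceq-\eta I$. Hence $P_{22}\succ0$. Put $P_0(\rho)=P_{22}(\rho,\theta_0)$ for one fixed $\theta_0$.

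\emph{Step 3: Invariance.} Let $\eps_1=\eps\exp(-2/\eps)$ and $r=\eps\eps_1$. Below, $c$ denotes positive constants independent of $\eps$. Define
\[
\mathcal X=\{(x,\rho):\psi(\rho)<1,\ x^\T P_0(\rho)x<c_0r^2\}.
\]
Here $c_0$ is so large that $x^\T P_0x=c_0r^2$ implies $\eta|x|>4\|P_0B\|r$. On the closure of $\mathcal X$,
\begin{equation}\label{eq:bounds}
|\zeta|\le cr,\qquad|\dot\rho|\le c\eps,\qquad|\dot\xi|\le c(|\hat\zeta|+\eps|\xi|).
\end{equation}
On the two parts of the boundary, respectively,
\[
\dot\psi\le cr-\eps\nabla\psi^\T K\nabla\psi,\qquad
\frac d{dt}x^\T P_0x\le-(\eta-c\eps)|x|^2+2\|P_0B\|\,r|x| .
\]
Both are negative for small $\eps$, because $r\le\eps^2$ and $\nabla\psi\ne0$ on $\{\psi=1\}$. Thus $\mathcal X$ is forward invariant.

\emph{Step 4: Two storage functions.} Put $X=(|\xi|x,\hat x)$ and $\mathcal D=|\xi|^2|\zeta|^2+|\hat\zeta|^2$. Define
\[
W_1=X^\T P(\rho,\theta)X,\qquad W_0=\hat x^\T P_0(\rho)\hat x .
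\]

Suppose first that $\xi\ne0$ and $|\hat x|\le\eps|\xi|$. Then $|X|\le c\eps|\xi|$. The vector $X$ obeys~\eqref{eq:frozen} with inputs $(|\xi|v,\hat v)$, apart from the term $x\,d|\xi|/dt$. This term and the motion of $\theta$ change $\dot W_1$ by at most
\[
c|X|^2|\dot\xi|/|\xi|\le c\eps\big(|X||\hat\zeta|+|X|^2\big)\le c\eps\mathcal D .
\]
The motion of $\rho$ changes it by at most $c\eps|X|^2$. By~\eqref{eq:kyp}, $\dot W_1\le q-(\eta-c\eps)\mathcal D$.

Suppose next that $|\hat x|\ge\eps_1|\xi|$. Then $|\xi||\zeta|\le c\eps|\hat x|$. Hence $q$ differs from $q_{\rho,\theta_0}(0,\hat\zeta)$ by at most $c\eps\mathcal D$, and $\dot{\hat x}$ differs from $A\hat x+B\hat v$ by at most $c\eps|\hat x|$. By~\eqref{eq:kyp} with $\zeta_1=0$, $\dot W_0\le q-(\eta-c\eps)\mathcal D$.

\emph{Step 5: Patching.} Let $\tau=\log(|\hat x|/|\xi|)$. Choose a smooth function $\chi(\tau)\in[0,1]$ that equals $1$ for $\tau\le\log\eps_1$, equals $0$ for $\tau\ge\log\eps$, and satisfies $|\chi'|\le\eps$. This is possible because $\log(\eps/\eps_1)=2/\eps$. Set
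\[
W=\tfrac12\xi^\T K^{-1}\xi+\chi W_1+(1-\chi)W_0 .
\]
This function is smooth for $(\hat x,\xi)\ne0$ and positively homogeneous of degree two, so it is $C^1$. Since $P_{22}\succ0$, one has $W_1\ge-cr^2|\xi|^2$. Hence $W\ge0$ for small $\eps$.

Where $\chi'\ne0$, both cases of Step~4 apply. There $|W_1-W_0|\le c|\hat x|^2$, and by~\eqref{eq:bounds},
\[
|\dot\tau|\le|\dot{\hat x}|/|\hat x|+|\dot\xi|/|\xi|\le c|\hat\zeta|/|\hat x| .
\]
The derivative of $\chi$ thus contributes at most $c\eps\mathcal D$ to $\dot W$. With~\eqref{eq:balance}, this gives $\dot W\le w(\hat v,\hat z)-\frac\eta2\mathcal D$ for small $\eps$. The inequality extends to $(\hat x,\xi)=0$ by continuity. Finally, $|\Pi\hat z|^2\le c\mathcal D$, which yields~\eqref{eq:diff}.
\end{proof}

\begin{lemma}\label{lem:limiter}
In the setting of Lemma~\ref{lem:core}, the core can be connected to external signals $(u,y)$ so that the following hold. The signals $v$ and $y$ are smooth functions of $(x,\rho,u)$, and $|v|<r$ for every $u$. Near each operating point, $v=u$ and $y=z$. The variations satisfy $\dot W\le w(\hat u,\hat y)$.
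\end{lemma}
\begin{proof}
Let $w_\gamma(u,y)=w(u,y)-\gamma|\Pi y|^2$ and $D=H_\rho(\infty)$. By~\eqref{eq:strict} with $\omega=\infty$ and $a=0$, the constant $\gamma$ can be decreased so that
\begin{equation}\label{eq:feed}
w_\gamma(v,Dv)>0,\qquad v\ne0,\ \rho\in\Theta_+ .
\end{equation}
The form $w_\gamma(0,\cdot)$ is negative definite on the range of $\Pi$. Completing the square and using~\eqref{eq:shift} gives
\[
w_\gamma(u,y)=(E^\T y)^\T\Gamma u+u^\T\tilde Ru-|y_2|^2,
\]
where $y_2$ is an invertible linear function of $\Pi y$ plus a linear function of $u$. By~\eqref{eq:feed}, $\tilde R$ is positive definite on $\ker\Gamma$. Write $u=\Gamma^\dagger u_1+Uu_2$, where the columns of $U$ are an $\tilde R$-orthonormal basis of $\ker\Gamma$. Then $u^\T\tilde Ru=|u_2|^2+u_1^\T R_1u$ for some $R_1$. With $y_1=E^\T y+R_1u$,
\begin{equation}\label{eq:canon}
w_\gamma(u,y)=u_1^\T y_1+|u_2|^2-|y_2|^2 .
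\end{equation}
Use the same coordinates for $(v,z)$. The operating points are $u=0$, $y_1=\rho$, $y_2=0$.

Let $\operatorname{sat}$ be a smooth nonexpansive map into a small ball that is the identity near $0$. Let $\beta$ be smooth and convex on a small open ball in $\R^p$, zero near $0$, with $|\nabla\beta|\to\infty$ at the boundary. Choose the balls so small that $|v|<r$ when $v_1$ and $v_2$ lie in them. The limiter is
\begin{equation}\label{eq:limiter}
u_1=v_1+\nabla\psi(y_1),\qquad y_1=z_1+\nabla\beta(v_1),\qquad v_2=\operatorname{sat}(u_2),\qquad y_2=z_2 .
\end{equation}

For fixed state and $v_2$, the signal $z_1$ is affine in $v_1$. By~\eqref{eq:feed} and~\eqref{eq:canon}, its slope $D_{11}$ satisfies $\He D_{11}\succ0$. Consider the map $v_1\mapsto u_1$. If a variation $\hat v_1$ gives $\hat u_1=0$, then
\[
0=\hat y_1^\T\hat u_1\ge\hat y_1^\T\hat v_1\ge\hat v_1^\T D_{11}\hat v_1,
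\]
so $\hat v_1=0$. The map is therefore a local diffeomorphism. It is proper, because $|y_1|$ and $|u_1|$ tend to infinity as $v_1$ approaches the boundary of its ball. A proper local diffeomorphism from a ball to $\R^p$ is a covering map, and hence a diffeomorphism. Thus~\eqref{eq:limiter} has a unique solution, smooth in $(x,\rho,u)$. Near an operating point, that solution is $v=u$, $y=z$.

Convexity gives $\hat u_1^\T\hat y_1\ge\hat v_1^\T\hat z_1$, and nonexpansiveness gives $|\hat u_2|\ge|\hat v_2|$. Therefore $w(\hat u,\hat y)\ge w_\gamma(\hat u,\hat y)\ge w_\gamma(\hat v,\hat z)\ge\dot W$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a family~\eqref{eq:family} under the assumptions of Section~\ref{sec:family}. If it has a realization with margin $\delta$, then it is $\delta$-compatible. If it is $\delta$-compatible, then for every $\delta'<\delta$ it has a realization with margin $\delta'$, of the form~\eqref{eq:core}, \eqref{eq:limiter}. In particular, a strictly incrementally QSR-dissipative realization exists if and only if the family is $\delta$-compatible for some $\delta>0$.
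\end{theorem}
\begin{proof}
\emph{Necessity.} Lemma~\ref{lem:two} gives $J\ge0$, and Lemma~\ref{lem:chain} shows that $K$ is constant. By~\eqref{eq:shift}, the integrators then contribute nothing to~\eqref{eq:J}, so $G$ may be replaced there by $H$. For $\rho$ in the interior of $\Theta$, apply $J\ge0$ to the pairs $(\rho+t\theta,a+tb)$ and $(\rho,a)$. Dividing by $t^2$ and letting $t\to0$ gives $\Lambda(a,b)\ge\delta|b|^2$. This extends to $\Theta$ by continuity.

\emph{Sufficiency.} Replacing $R$ by $R-\delta'I$ reduces the claim to $\delta'=0<\delta$. Lemmas~\ref{lem:filters}--\ref{lem:limiter} give a realization on $\mathcal X$ with $\dot W\le w(\hat u,\hat y)$ for all inputs. As in~\cite{Forni,Verhoek}, define $V$ as the infimum of $\int_0^1W\,d\lambda$ over smooth paths in $\mathcal X$ joining two states, where $W$ is evaluated on the path and its tangent.

Given two trajectories, take such a path between their initial states. Drive the point with parameter $\lambda$ by the input $\tilde u+\lambda\Delta u$. Derivatives with respect to $\lambda$ are variations, with $\hat u=\Delta u$ and $\int_0^1\hat y\,d\lambda=\Delta y$. Since $Q\preceq0$, Jensen's inequality gives
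\[
\frac d{dt}\int_0^1W\,d\lambda\le\int_0^1w(\Delta u,\hat y)\,d\lambda\le w(\Delta u,\Delta y).
\]
Integrating in time and taking the infimum over initial paths gives~\eqref{eq:inc}.
\end{proof}

\subsection{Case 2: One Integrator}
Let $p=1$ and $\Theta=[\rho_-,\rho_+]$. The numbers of inputs and outputs remain arbitrary. For a grid $\rho_-=\rho_0<\rho_1<\dots<\rho_{N+1}=\rho_+$, define the tridiagonal matrix $L=L^\T\in\R^{N\times N}$ by
\[
c^\T Lc=\sum_{i=0}^N\frac{(c_{i+1}-c_i)^2}{\rho_{i+1}-\rho_i},\qquad c_0=c_{N+1}=0 .
\]

\begin{theorem}\label{thm:one}
For $p=1$, each of the following statements implies the next.
\begin{enumerate}
\item The family has a realization with margin $\delta$.
\item For every grid and every $\omega>0$, the matrix $\mathbf G=\diag(G_{\rho_1}(j\omega),\dots,G_{\rho_N}(j\omega))$ satisfies
\begin{equation}\label{eq:laplace}
\mathbf G^*(L\otimes Q)\mathbf G+2\He\big(\mathbf G^*(L\otimes S)\big)+L\otimes(R-\delta I)\succeq0 .
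\end{equation}
\item For every $\omega>0$, the inequality~\eqref{eq:sob} holds on $\Theta$.
\item For every $\delta'<\delta$, the family has a realization with margin $\delta'$.
\end{enumerate}
Consequently, a strictly incrementally dissipative realization exists if and only if statement~2, or equivalently statement~3, holds for some $\delta>0$.
\end{theorem}
\begin{proof}
Inequality~\eqref{eq:laplace} is~\eqref{eq:grid} in matrix form, so the first two implications follow from Lemmas~\ref{lem:two} and~\ref{lem:chain}. Assume statement~3. By Lemma~\ref{lem:chain}, $K$ is constant, so~\eqref{eq:sob} holds with $H$ in place of $G$. Choose $\delta''\in(\delta',\delta)$. For each $\omega$, apply Lemma~\ref{lem:jacobi} to the form $w(b,(\partial_\rho H)a+Hb)-\delta''|b|^2$. The resulting $Z$ shows that the family is $\delta''$-compatible, and Theorem~\ref{thm:main} applies.
\end{proof}

The inverse of $L$ is $[k(\rho_i,\rho_m)]_{i,m=1}^N$, where
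\begin{equation}\label{eq:green}
k(\rho,\sigma)=\frac{(\min(\rho,\sigma)-\rho_-)(\rho_+-\max(\rho,\sigma))}{\rho_+-\rho_-}
\end{equation}
is the Green's function of the interval. For passivity, a congruence by $L^{-1}\otimes I$ turns~\eqref{eq:laplace} into the Pick condition
\begin{equation}\label{eq:pick}
\Big[k(\rho_i,\rho_m)\big(G_{\rho_i}(j\omega)+G_{\rho_m}(j\omega)^*-2\delta I\big)\Big]_{i,m=1}^N\succeq0 .
\end{equation}
The diagonal blocks express input strict passivity of the subcontrollers, which is the property used for scheduling in time~\cite{Damaren,MF1,MF2}. The off-diagonal blocks are the additional cost of self-scheduling.

Often only finitely many subcontrollers are given, and the interpolation between them is free. The next theorem treats this situation without a limiter.

\begin{theorem}\label{thm:table}
Consider passivity with $p=1$. At distinct interior points $\rho_1,\dots,\rho_N$ of $\Theta$, let
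\[
G_i(s)=\frac{K}{s}EE^\T+C_i(sI-A_i)^{-1}B_i+D_i,\qquad\Sigma_i=\begin{bmatrix}-A_i&-B_i\\C_i&D_i\end{bmatrix},
\]
where $K>0$ and $A_i\in\R^{n\times n}$. Suppose that
\begin{equation}\label{eq:table}
\big[k(\rho_i,\rho_m)(\Sigma_i+\Sigma_m^\T)\big]_{i,m=1}^N\succ0 .
\end{equation}
Then some family~\eqref{eq:family} with $G_{\rho_i}=G_i$ has a strictly incrementally passive realization of the form
\begin{equation}\label{eq:simple}
\begin{bmatrix}-\dot x\\y-E\rho\end{bmatrix}=\Sigma(\rho)\zeta,\qquad
\dot\rho=K\big(E^\T u-\zeta^\T Z(\rho)\zeta-\mu(\rho)\big),\qquad\zeta=\begin{bmatrix}x\\u\end{bmatrix},
\end{equation}
with storage $V=\frac12|\Delta x|^2+\frac1{2K}(\Delta\rho)^2$. For PI subcontrollers, meaning $n=0$ and $\Sigma_i=D_i$, condition~\eqref{eq:table} is also necessary for any family~\eqref{eq:family} through the $G_i$ to have a strictly incrementally passive realization.
\end{theorem}
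\begin{proof}
Necessity follows from~\eqref{eq:pick}, because the integrators cancel and $[k(\rho_i,\rho_m)]\succ0$.

Assume~\eqref{eq:table}. By continuity, it also holds for $\Sigma_i^\circ=\Sigma_i-3\delta I$, with small $\delta>0$, and for the Green's function $k_2$ of a slightly larger open interval $\Theta_2\supset\Theta$. Let $O_i=(\Sigma_i^\circ+I)^{-1}(\Sigma_i^\circ-I)$. Then
\[
I-O_iO_m^\T=2(\Sigma_i^\circ+I)^{-1}\big(\Sigma_i^\circ+\Sigma_m^{\circ\T}\big)(\Sigma_m^\circ+I)^{-\T}.
\]
Hence $[k_2(\rho_i,\rho_m)(\kappa^2I-O_iO_m^\T)]\succeq0$ for some $\kappa\in(0,1)$. Lemma~\ref{lem:pick} gives a multiplier $O$ of norm at most $\kappa$ with $O(\rho_i)=O_i$. Its Cayley transform $\Sigma^\circ=(I+O)(I-O)^{-1}$ is a multiplier, is continuous on $\Theta_2$, and takes the values $\Sigma_i^\circ$. Moreover,
\[
\re\int a'^*(\Sigma^\circ a)'\,d\rho\ge0,\qquad a\in H_0^1(\Theta_2).
\]
Averaging $\Sigma^\circ$ with its complex conjugate makes it real.

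Let $\Theta_1\subset\Theta_2$ be a compact interval with $\Theta$ in its interior. For $a\in H_0^1(\Theta_1)$, the last inequality holds for small translates of $\Sigma^\circ$, and hence for its mollifications. Restore the values at the $\rho_i$ by adding multiples of fixed bump functions. These corrections tend to zero in $C^1$ as the mollification is refined. Adding $3\delta I$ then gives a smooth real $\Sigma$ with $\Sigma(\rho_i)=\Sigma_i$ and $\re\int a'^*(\Sigma a)'\ge2\delta\int|a'|^2$ on $H_0^1(\Theta_1)$. Lemma~\ref{lem:jacobi} gives a real symmetric $Z$ on $\Theta_1$ with
\begin{equation}\label{eq:static}
a^\T Z'a+2b^\T Za+b^\T(\Sigma'a+\Sigma b)\ge\delta|b|^2 .
\end{equation}

Let $\mu$ be smooth and nondecreasing on the interior of $\Theta_1$, zero near $\Theta$, and unbounded at both ends. It keeps $\rho$ in that interior, so solutions of~\eqref{eq:simple} exist for all time. Direct computation gives
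\[
\Delta u^\T\Delta y-\dot V=\Delta\rho\,\Delta(\zeta^\T Z\zeta)+\Delta\zeta^\T\Delta(\Sigma\zeta)+\Delta\rho\,\Delta\mu .
\]
The last term is nonnegative. The first two together equal the integral of the left side of~\eqref{eq:static} along the segment from $(\tilde\rho,\tilde\zeta)$ to $(\rho,\zeta)$, with $a=\Delta\rho\,\zeta$ and $b=\Delta\zeta$. They are therefore at least $\delta|\Delta\zeta|^2$, and the controller has margin $\delta$. Since $\He\Sigma\succeq\delta I$, its matrix $A(\rho)$ is Hurwitz. Linearizing at $\zeta=0$ gives the required family.
\end{proof}

\section{Discussion}\label{sec:disc}
\subsection{The Integrator is Exact or the Range is Unbounded}
By~\eqref{eq:bias}, $Z$ measures the mean error that the controller leaves under a small sustained oscillation. There is no such error at the equilibria in $\Theta$. The next result shows that both this bias and a limited operating range are indispensable.

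\begin{corollary}\label{cor:rigid}
The subcontrollers $G_\rho$ are all equal in each of the following cases.
\begin{enumerate}
\item The family has an incrementally dissipative realization in which $\Gamma u$ has zero mean along every periodic trajectory.
\item The family is defined on $\R^p$ and has an incrementally dissipative realization over every closed ball.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, $Z=0$ in Lemma~\ref{lem:two}. In the second, apply~\eqref{eq:grid} with $N=2$ on the line through $\rho$ and $\sigma$, and let $t_\pm\to\pm\infty$. Either way, $w(a-b,G_\rho a-G_\sigma b)\ge0$ at each $\omega>0$. Put $d=(G_\rho-G_\sigma)b$ and $a=b+c$, so that $w(c,d+G_\rho c)\ge0$ for all $c$. Taking $c=0$ gives $Qd=0$. The term linear in $c$ then gives $S^\T d=0$. Since $[Q\;\,S]$ has full row rank, $d=0$.
\end{proof}

The first case includes every controller that has $\int\Gamma u\,dt$ as a state. In particular, suppose that a stable passive bank from~\cite{MF2} is placed in parallel with an exact integrator and is scheduled on it. The result is passive. It is incrementally passive only if its frozen transfer matrix does not depend on the operating point.

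\subsection{Subcontrollers are Scalar and Passive}
\begin{corollary}\label{cor:siso}
Consider passivity with $n_u=n_y=p=1$. A strictly incrementally passive realization exists if and only if $K$ is constant and the following holds for every $\omega\in[0,\infty]$. The real part of $H_\rho(j\omega)$ is positive on $\Theta$, and the solution of
\begin{equation}\label{eq:sturm}
\phi''+\Big(\frac{|\partial_\rho H_\rho(j\omega)|}{2\re H_\rho(j\omega)}\Big)^2\phi=0,\qquad\phi(\rho_-)=0,\quad\phi'(\rho_-)=1,
\end{equation}
is positive on $(\rho_-,\rho_+]$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:one} and compactness of $[0,\infty]$, a realization exists if and only if $K$ is constant and $\re\int\bar a'(Ha)'$ is coercive on $H_0^1$ for each $\omega\in[0,\infty]$. Rapidly oscillating test functions show that coercivity requires $\re H>0$. Given this, let $g$ solve $g'=gH'/(2\re H)$, normalized so that $|g|^2=\re H$, and put $\phi=ga$. Completing the square gives
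\[
\re\big(\bar a'(Ha)'\big)=|\phi'|^2-\frac{|H'|^2}{4(\re H)^2}|\phi|^2 .
\]
By Sturm's theorem, the integral is coercive exactly when the solution of~\eqref{eq:sturm} has no zero in $(\rho_-,\rho_+]$.
\end{proof}

The coefficient in~\eqref{eq:sturm} is the squared speed of the curve $\rho\mapsto H_\rho(j\omega)$ in the hyperbolic metric $|dH|/(2\re H)$ of the right half-plane. Similarly, \eqref{eq:pick} with two points $\rho_1<\rho_2$ and $\delta=0$ reads
\begin{equation}\label{eq:twopoint}
\left|\frac{H_{\rho_1}(j\omega)-H_{\rho_2}(j\omega)}{H_{\rho_1}(j\omega)+\overline{H_{\rho_2}(j\omega)}}\right|^2\le\frac{(\rho_2-\rho_1)(\rho_+-\rho_-)}{(\rho_2-\rho_-)(\rho_+-\rho_1)} .
\end{equation}
This bound holds for every incrementally passive realization, whatever its order and whatever the interpolation between the two points.

\subsection{The Plant is Passive}
Connect the controller to a plant $u_{\rm P}\mapsto y_{\rm P}$ by $u=y_{\rm P}-d_1$ and $u_{\rm P}=d_2-y$, where $d_1$ is a reference and $d_2$ is a load. Suppose that the plant is incrementally passive and the controller is strictly so. Adding the two dissipation inequalities gives $\Delta u\in\mathcal L_2$ for any two solutions on $[0,\infty)$ with the same $d_1$ and $d_2$. In particular, the loop cannot have two different periodic tracking errors. The converse below is in the spirit of~\cite{Khong}. Its plant is an energy tank~\cite{Ferraguti}, written as a matrix-scheduled first-order lag.

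\begin{corollary}\label{cor:loop}
Consider passivity, and suppose that the family is not $0$-compatible, or that $p=1$ and~\eqref{eq:pick} fails for $\delta=0$. For every realization, there are periodic signals $d_1$, $d_2$ and a plant
\[
\dot x_{\rm P}=-\lambda x_{\rm P}+\Phi(t)^\T u_{\rm P},\qquad y_{\rm P}=\Phi(t)x_{\rm P},
\]
with $x_{\rm P}\in\R$, $\lambda>0$, and continuous periodic $\Phi$, such that the loop has two periodic solutions with different tracking errors. This plant is linear and output strictly passive.
\end{corollary}
\begin{proof}
The necessity proofs use only $J\ge0$. Hence $J<0$ somewhere, with $\delta=0$. By Lemma~\ref{lem:two}, the controller has two periodic trajectories for which $-\Delta u^\T\Delta y$ has positive mean. For small $\lambda>0$, the formula
\[
x_{\rm P}(t)^2=-2\int_{-\infty}^t\exp(-2\lambda(t-\tau))\,\Delta u(\tau)^\T\Delta y(\tau)\,d\tau
\]
defines a positive periodic function $x_{\rm P}$, because $\lambda$ times the right side converges uniformly to that mean. With $\Phi=\Delta u/x_{\rm P}$, it is a plant trajectory with input $-\Delta y$ and output $\Delta u$.

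Take $d_1=-\tilde u$ and $d_2=\tilde y$. One solution consists of $(\tilde u,\tilde y)$ and the plant at rest. Another consists of $(u,y)$ and the plant trajectory just constructed. Finally, every plant trajectory satisfies $u_{\rm P}^\T y_{\rm P}=x_{\rm P}\dot x_{\rm P}+\lambda x_{\rm P}^2$. Since $\Phi$ is bounded, this gives output strict passivity.
\end{proof}

\section{Application Examples}\label{sec:ex}
All examples concern passivity, with $\Theta=[0,1]$ and constant $K$. A family is called \emph{schedulable} if it has a strictly incrementally passive realization. Every subcontroller below is input strictly passive.

\subsection{PI Control}
Let the proportional gain be $H_\rho=D(\rho)=D_0\exp(2\kappa\rho)$ with $D_0,\kappa>0$. Equation~\eqref{eq:sturm} becomes $\phi''+\kappa^2\phi=0$. The family is schedulable if and only if $\kappa<\pi$, that is, $D(1)/D(0)<\exp(2\pi)$. In that case choose $\lambda\in(\kappa,\pi)$, and put $g=\lambda\tan(\lambda(\rho-\frac12))$ and $Z=Dg$. The left side of~\eqref{eq:static} equals
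\[
D\big[(b+(g+\kappa)a)^2+(\lambda^2-\kappa^2)a^2\big],
\]
which is positive definite near $\Theta$. A realization is therefore
\[
\dot\rho=K\big(u-D(\rho)g(\rho)u^2-\mu(\rho)\big),\qquad y=\rho+D(\rho)u .
\]

The threshold depends on the profile of the gain. For real $D$, the left side of~\eqref{eq:sob} is $\int(D|a'|^2-\frac12D''|a|^2)$, so every positive concave profile is schedulable. Between interior points, however, there is a limit that no profile can avoid. By Theorem~\ref{thm:table}, two positive proportional gains prescribed at $\rho=3/8$ and $\rho=5/8$ lie on a schedulable family if and only if their ratio is strictly between $1/9$ and $9$.

\subsection{Rotating Scheduling Matrix}
Let $H_\rho=\Phi(\rho)^\T D\Phi(\rho)$, where $D=\diag(D_1,D_2)\succ0$ and $\Phi(\rho)$ is the planar rotation through the angle $\vartheta\rho$. Put $\nu=(D_1+D_2)/(2\sqrt{D_1D_2})$ and $\phi=\Phi(-\nu\rho)D^{1/2}\Phi(\rho)a$. Expanding gives
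\[
\re\big(a'^*(Ha)'\big)=|\phi'|^2-\vartheta^2(\nu^2-1)|\phi|^2 .
\]
By Theorem~\ref{thm:one}, the family is schedulable if and only if $|\vartheta|\,|D_1-D_2|<2\pi\sqrt{D_1D_2}$. All the matrices $H_\rho$ have the same gain and the same passivity indices, so those quantities cannot detect the threshold.

\subsection{Swept Resonance}
Let $H_\rho(s)=1+g\eps s/(s^2+\eps s+(1+\rho)^2)$ with $g,\eps>0$. At $\omega=3/2$, its value is $1+g$ for $\rho=1/2$. For any other fixed $\rho$, its value tends to $1$ as $\eps\to0$. Choosing that second point close to $1/2$ violates~\eqref{eq:twopoint}. Thus, for every peak height $g$, a sufficiently narrow resonance is not schedulable, although the family is constant at $\omega=0$ and $\omega=\infty$.

\section{Closing Remarks}\label{sec:close}
This paper characterizes the families with integral action, under the assumptions of Section~\ref{sec:family}, that admit a strictly incrementally QSR-dissipative self-scheduled realization. The condition couples different operating points. When it fails, no added dynamics and no choice of storage function can help. When it holds, a quadratic correction of the integrator and two limiting devices suffice.

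The results have the following limits. The guarantee of Theorem~\ref{thm:main} is global, but the limiter may act at small amplitudes, and no attempt was made to enlarge the region in which the controller is nearly linear. Attainment of the optimal margin is not decided. For finite tables of dynamic subcontrollers, \eqref{eq:pick} is necessary and~\eqref{eq:table} is sufficient, but an exact finite test is proved only for PI tables. Finally, the obstructions concern incremental dissipativity, which is more than regulation to constant set points requires.

\appendix
\begin{lemma}[Strict KYP Lemma~\cite{Rantzer}]\label{lem:kyp}
Let $A$ be real and Hurwitz, let $B$ be real, and let $q(x,u)$ be a real quadratic form. There is a symmetric $P$ that makes $q(x,u)-2x^\T P(Ax+Bu)$ positive definite if and only if the Hermitian extension of $q$ satisfies $q((j\omega I-A)^{-1}Bu,u)>0$ for all complex $u\ne0$ and all $\omega\in\R\cup\{\infty\}$.
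\end{lemma}

\begin{lemma}[Jacobi Condition, {\cite[Ch.~2]{Coppel}}]\label{lem:jacobi}
Let $q(\rho;a,b)$ be a Hermitian form in $(a,b)$ with smooth coefficients on a compact interval. Suppose that $\int q(\rho;a,a')\ge\kappa\int|a'|^2$ for some $\kappa>0$ and all smooth $a$ vanishing at both ends. Then there is a smooth Hermitian $Z$ on the closed interval such that
\[
q(\rho;a,b)+a^*Z'a+2\re(b^*Za)\ge0\qquad\text{for all }\rho,a,b .
\]
If $q$ has real coefficients, then $Z$ can be taken real.
\end{lemma}
Here coercivity implies the strengthened Legendre condition and disconjugacy, and $Z$ is a solution of the associated Riccati equation.

\begin{lemma}[Pick Interpolation, {\cite[Ch.~7]{AglerMcCarthy}}]\label{lem:pick}
Give $H_0^1(\rho_-,\rho_+)$ the inner product $\int a'^*b'$, so that its reproducing kernel is~\eqref{eq:green}. Let $O_i$ be square matrices with $[k(\rho_i,\rho_m)(\kappa^2I-O_iO_m^*)]\succeq0$ at distinct interior points $\rho_i$. Then there is a matrix function $O$ with $O(\rho_i)=O_i$ such that $a\mapsto Oa$ has norm at most $\kappa$ on vector-valued $H_0^1$.
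\end{lemma}
\begin{proof}
By the McCullough--Quiggin theorem~\cite[Ch.~7]{AglerMcCarthy}, the conclusion holds for every nowhere vanishing, strictly positive definite kernel for which each matrix $[1/k(\rho_i,\rho_m)]$ has exactly one positive eigenvalue. Put $t_i=(\rho_+-\rho_i)/(\rho_i-\rho_-)$. Up to a positive diagonal congruence, this matrix is
\[
[\max(t_i,t_m)]=[c]-[\min(c-t_i,c-t_m)],\qquad c>\max_it_i .
\]
It is a rank-one matrix minus a positive semidefinite matrix, and its trace is positive.
\end{proof}

\begin{thebibliography}{99}
\bibitem{RughShamma} W. J. Rugh and J. S. Shamma, ``Research on gain scheduling,'' \emph{Automatica}, vol. 36, pp. 1401--1425, 2000.
\bibitem{Damaren} C. J. Damaren, ``Gain scheduled SPR controllers for nonlinear flexible systems,'' \emph{J. Dyn. Syst. Meas. Control}, vol. 118, pp. 698--703, 1996.
\bibitem{MF1} S. Moalemi and J. R. Forbes, ``Passivity-based gain-scheduled control with scheduling matrices,'' arXiv:2408.06476, 2024.
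\bibitem{MF2} S. Moalemi and J. R. Forbes, ``Matrix-scheduling of QSR-dissipative systems,'' arXiv:2411.12955, 2024.
\bibitem{LawrenceRugh} D. A. Lawrence and W. J. Rugh, ``Gain scheduling dynamic linear controllers for a nonlinear plant,'' \emph{Automatica}, vol. 31, pp. 381--390, 1995.
\bibitem{Kaminer} I. Kaminer, A. M. Pascoal, P. P. Khargonekar, and E. E. Coleman, ``A velocity algorithm for the implementation of gain-scheduled controllers,'' \emph{Automatica}, vol. 31, pp. 1185--1191, 1995.
\bibitem{FromionScorletti} V. Fromion and G. Scorletti, ``A theoretical framework for gain scheduling,'' \emph{Int. J. Robust Nonlinear Control}, vol. 13, pp. 951--982, 2003.
\bibitem{Koelewijn} P. J. W. Koelewijn, R. T\'oth, H. Nijmeijer, and S. Weiland, ``Nonlinear tracking and rejection using linear parameter-varying control,'' arXiv:2104.09938, 2021.
\bibitem{Wang} R. Wang, R. T\'oth, and I. R. Manchester, ``A comparison of LPV gain scheduling and control contraction metrics for nonlinear control,'' arXiv:1905.01811, 2019.
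\bibitem{Sepulchre} R. Sepulchre, T. Chaffey, and F. Forni, ``On the incremental form of dissipativity,'' arXiv:2208.04879, 2022.
\bibitem{Camlibel} M. K. Camlibel and A. van der Schaft, ``Port-Hamiltonian systems and monotonicity,'' arXiv:2206.09139, 2022.
\bibitem{Kulkarni} V. V. Kulkarni and M. G. Safonov, ``Incremental positivity nonpreservation by stability multipliers,'' \emph{IEEE Trans. Autom. Control}, vol. 47, pp. 173--177, 2002.
\bibitem{Forni} F. Forni and R. Sepulchre, ``A differential Lyapunov framework for contraction analysis,'' \emph{IEEE Trans. Autom. Control}, vol. 59, pp. 614--628, 2014.
\bibitem{Verhoek} C. Verhoek, P. J. W. Koelewijn, S. Haesaert, and R. T\'oth, ``Convex incremental dissipativity analysis of nonlinear systems,'' \emph{Automatica}, vol. 150, 2023.
\bibitem{Agler} J. Agler, ``Nevanlinna--Pick interpolation on Sobolev space,'' \emph{Proc. Amer. Math. Soc.}, vol. 108, pp. 341--351, 1990.
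\bibitem{Quiggin} P. Quiggin, ``For which reproducing kernel Hilbert spaces is Pick's theorem true?'' \emph{Integral Equations Operator Theory}, vol. 16, pp. 244--266, 1993.
\bibitem{Khong} S. Z. Khong and A. van der Schaft, ``On the converse of the passivity and small-gain theorems for input--output maps,'' \emph{Automatica}, vol. 97, pp. 58--63, 2018.
\bibitem{Ferraguti} F. Ferraguti, C. Secchi, and C. Fantuzzi, ``A tank-based approach to impedance control with variable stiffness,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 2013.
\bibitem{Rantzer} A. Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' \emph{Syst. Control Lett.}, vol. 28, pp. 7--10, 1996.
\bibitem{Coppel} W. A. Coppel, \emph{Disconjugacy}, Lecture Notes in Mathematics, vol. 220. Springer, 1971.
\bibitem{AglerMcCarthy} J. Agler and J. E. McCarthy, \emph{Pick Interpolation and Hilbert Function Spaces}. American Mathematical Society, 2002.
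\end{thebibliography}
\end{document}
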